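\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\So}{\mathcal{S}^\circ}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Err}{\mathcal{E}}

\title{Global Linear Convergence of Policy-Gradient GFlowNet Training\\ with Tight Dependence on $\lambda$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) can be trained by an actor-critic method whose advantage estimator has a parameter $\lambda\in[0,1]$. The existing guarantee for this method needs unbiased gradients and bounds only the best squared gradient norm, at rate $N^{-1/2}$. For tabular models and every $\lambda$, we prove that the last iterate converges to the target distribution at a linear rate. Each step uses one on-policy trajectory, the critic and the total flow are learned, and no coverage or variance assumption is made. On graphs of bounded out-degree and for any fixed $\lambda<1$, the sample complexity is logarithmic in the accuracy and polynomial in the size of the graph and in $1/p$, where $p$ is the smallest edge probability of the target. The worst-case exponent of $1/p$ is $\Theta(1/(1-\lambda))$ as $\lambda\to1$. The guarantee extends to backward policies that change during training. In contrast, with small step sizes, unbiased policy gradients and on-policy trajectory balance can need exponentially many trajectories even when $p=1/10$.
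\end{abstract}

\section{Introduction}

A GFlowNet builds an object $x$ by following a path in a Directed Acyclic Graph (DAG). It is trained so that $x$ appears with probability proportional to a reward $R(x)$ \citep{bengio21,bengio23}. \citet{niu24} cast this task as a Reinforcement Learning (RL) problem with policy-dependent rewards. They solve it by an actor-critic method with Generalized Advantage Estimation (GAE) \citep{schulman16}.

Their convergence result (Theorem 3.7 of that paper) concerns the expected accumulated reward $J_F$. It assumes that $J_F$ is smooth, that the gradient estimate is unbiased with bounded variance, and that the estimated log total flow stays bounded. It concludes that
\begin{equation}\label{eq:old}
\min_{n<N}\E\|\nabla J_F(\theta_n)\|_2^2=O(N^{-1/2}).
\end{equation}
This bound does not say that the sampler is accurate. It also excludes a learned critic with $\lambda<1$, which gives biased gradients and performed best in their experiments.

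Later work reaches global optimality under assumptions that supply exploration. \citet{hu26} obtain a terminal KL error of $O(N^{-1/2})$ for balance objectives, provided that coverage and Fisher conditioning hold uniformly along the iterates. For entropy-regularized actor-critic, \citet{labbi26} obtain sample complexity $\widetilde O(\log(1/\epsilon))$ with an exact critic and $\widetilde O(1/\epsilon)$ with a learned one. They require an initial distribution that charges every state, and their constants are exponential in the horizon. A GFlowNet has a single initial state, so whether its policy keeps visiting the graph is part of what must be proved.

We analyze the update rules of \citet{niu24} for tabular models, adding no projection, bonus or inner loop. The results are as follows.
\begin{itemize}
\item For every $\lambda\in[0,1]$, the largest trajectory balance loss over all trajectories decreases geometrically. For these models, this replaces stationarity in \eqref{eq:old} by global optimality, the best iterate by the last, and the rate $N^{-1/2}$ by a linear rate. None of the assumptions behind \eqref{eq:old} is needed.
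\item The sample complexity is controlled by a $\lambda$-discounted path cost $\kappa_\lambda$ of the target. For bounded out-degree it is polynomial on every DAG when $\lambda<1$ is fixed, and on trees for all $\lambda$. The backward policy may be trained at the same time by any sufficiently slow rule.
\item A lower bound shows that the dependence on $\kappa_\lambda$, and on $1/(1-\lambda)$, is right up to a constant factor in the exponent. It also separates the method exponentially from its unbiased version and from on-policy trajectory balance.
\end{itemize}

\section{Preliminaries}

Let $\mathcal G=(\mathcal S,\A)$ be a finite DAG with initial state $s^0$ and final state $s^f$. A trajectory is a path from $s^0$ to $s^f$, and every state lies on one. The graph need not be graded. We write $\So=\mathcal S\setminus\{s^f\}$, and $\A(s)$ for the set of edges leaving $s$. Let $T$ be the largest number of edges in a trajectory, and let $K\ge2$ bound all out-degrees. In formulas involving an edge $a$, its endpoints are written $a=(s\to s')$. We use the convention $0^0=1$.

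\subsection{GFlowNets}

The parents of $s^f$ form the object set $\mathcal X$, with reward $R:\mathcal X\to(0,\infty)$. The target is $P^*(x)=R(x)/Z^*$, where $Z^*=\sum_xR(x)$. A forward policy $\pi(a)=P_F(s'|s)$ induces a trajectory law $P_F$ and a terminal law $P_F^\top$. We write $d(s)$ and $d(a)$ for the probabilities that its trajectory contains $s$ and $a$.

A backward policy $\pi_B(a)=P_B(s|s')>0$, defined for $s'\ne s^f$, induces the trajectory law $P_B(\tau)=P^*(x)P_B(\tau|x)$. Its state flow $F^*(s)$ is the sum of $R(x)\prod\pi_B(a)$ over all paths from $s$ to some $x\in\mathcal X$. The law $P_B$ is generated by the target forward policy
\begin{equation}\label{eq:target}
\pi^*(a)=\frac{\pi_B(a)F^*(s')}{F^*(s)}\quad(s'\ne s^f),\qquad \pi^*(x\to s^f)=\frac{R(x)}{F^*(x)}.
\end{equation}
Its visiting probabilities are denoted $d^*$, so that $d^*(s)=F^*(s)/Z^*$.

\subsection{GFlowNet Training}

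The tabular model has a logit $\theta(a)$ for each edge, with $\pi(a)\propto e^{\theta(a)}$ on $\A(s)$. It has a critic value $\widetilde V(s)$ for each $s\in\So$, with $\widetilde V(s^f)=0$, and a scalar $\log Z$. The policy-dependent reward is $R_F(a)=\log(\pi(a)/\pi_B(a))$, where $\pi_B(x\to s^f)$ stands for $R(x)/Z$.

One iteration draws a trajectory $(s_0,a_0,s_1,\dots)$ from $P_F$ and computes
\[
\hat\delta_t=R_F(a_t)+\widetilde V(s_{t+1})-\widetilde V(s_t),\qquad
\widehat A_t=\sum_{l\ge t}\lambda^{l-t}\hat\delta_l .
\]
It then applies the rules of \citet[Appendix B.6]{niu24} simultaneously:
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta&\leftarrow\theta-\alpha_F\textstyle\sum_t\widehat A_t\nabla_\theta\log\pi(a_t),\\
\widetilde V(s_t)&\leftarrow\widetilde V(s_t)+\alpha_V\widehat A_t\quad\text{for each visited }s_t\in\So,\\
\log Z&\leftarrow\log Z-\alpha_Z\big(\widetilde V(s^0)+\widehat A_0\big).
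\end{aligned}
\end{equation}
In coupled training, an update of $\pi_B$ follows. The initial parameters are deterministic.

We measure the error by the largest Trajectory Balance (TB) loss \citep{malkin22},
\[
\Err=\max_\tau X(\tau)^2,\qquad X(\tau)=\log\frac{Z\,P_F(\tau)}{R(x)P_B(\tau|x)} .
\]
It controls the other usual criteria:
\begin{equation}\label{eq:controls}
\Big|\log\frac Z{Z^*}\Big|\le\sqrt\Err,\quad
\Big|\log\frac{P_F^\top(x)}{P^*(x)}\Big|\le2\sqrt\Err,\quad
D_{KL}(P_F,P_B)\le\frac\Err2,\quad
\|\nabla J_F\|_\infty^2\le\Err .
\end{equation}
The first two bounds follow by summing over trajectories. The third is Hoeffding's lemma, because $D_{KL}(P_F,P_B)=\E_{P_F}X+\log\E_{P_F}e^{-X}$. For the last, $\nabla J_F=\E_{P_F}[X\nabla X]$ by Proposition 3.1 of \citet{niu24}, and every entry of $\nabla X$ lies in $[-1,1]$.

\section{Global Convergence of Policy-based Training}

We first define the quantities that govern the running time. We then state the upper and lower bounds and compare them with earlier work.

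\subsection{Discounted Path Cost}

Let $\mathcal B$ be a set containing all backward policies used in training. It is a singleton when $\pi_B$ is fixed.

\begin{definition}
The smallest edge probability and the discounted path cost are
\[
p=\inf_{\pi_B\in\mathcal B}\min_{a\in\A}d^*(a),\qquad
\kappa_\lambda=\sup_{\pi_B\in\mathcal B}\ \max_{(a_0,a_1,\dots)}\ \sum_{j}\lambda^j\log\frac1{\pi^*(a_j)},
\]
where the maximum is over all directed paths, starting at any state. We require $p>0$, which is automatic for a fixed $\pi_B$.
\end{definition}

Both quantities depend on the target and not on the forward iterates. We have
\begin{equation}\label{eq:kappa}
\kappa_\lambda\le\min\Big\{T,\frac1{1-\lambda}\Big\}\log\frac1p\quad\text{in general},\qquad
\kappa_\lambda\le\log\frac1p\quad\text{on trees}.
\end{equation}
The first bound holds because $\pi^*(a)\ge p$. In a tree, only $s^f$ may have several parents. The product of $\pi^*$ along a path is then at least $d^*$ of its last edge, which gives the second bound.

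Let $\sigma=\max\{\|\theta_0\|_\infty,\|\widetilde V_0\|_\infty,|\log(Z_0/Z^*)|\}$ measure the initialization. Uniform initial policies, a zero critic and $Z_0=R(x)$ for any one object $x$ give $\sigma\le\log(1/p)$. Fix any number
\begin{equation}\label{eq:Lambda}
\Lambda\ge\big(2|\A|\,e^{\sigma+\kappa_\lambda}/p\big)^{\log_2K}.
\end{equation}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\lambda\in[0,1]$ and $\delta\in(0,1/2]$. Run \eqref{eq:alg} with positive constant step sizes satisfying
\begin{equation}\label{eq:steps}
\alpha_V\le\Lambda^{-c}\alpha_F,\qquad
\alpha_Z\le\Lambda^{-c}\alpha_V,\qquad
\alpha_F^2\log(2/\delta)\le\Lambda^{-c}\alpha_Z .
\end{equation}
Let the backward policies $\pi_{B,n}\in\mathcal B$ be chosen by any rule based on the past, subject to $\|\log\pi_{B,n+1}-\log\pi_{B,n}\|_\infty\le\omega_n$ for deterministic numbers with $\sum_n\omega_n^2\le\Lambda^{-c}\alpha_Z$. Then there is an event $E$ of probability at least $1-\delta$ such that, for every $n$,
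\begin{equation}\label{eq:rate}
\E\big[\Err_n\,\I_E\big]\le\Lambda^c\Big(e^{-\alpha_Zn/2}+\frac1{\alpha_Z}\sum_{j<n}e^{-\alpha_Z(n-1-j)/2}\,\omega_j^2\Big).
\end{equation}
In particular, $P_F^\top\to P^*$ and $Z\to Z^*$ almost surely on $E$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. One admissible choice of step sizes is
\begin{equation}\label{eq:choice}
\alpha_F=\Lambda^{-3c}/\log(2/\delta),\qquad\alpha_V=\Lambda^{-c}\alpha_F,\qquad\alpha_Z=\Lambda^{-2c}\alpha_F .
\end{equation}

\begin{corollary}\label{cor:samples}
Let $\pi_B$ be fixed, let $\epsilon\in(0,1]$, and use \eqref{eq:choice}. With probability at least $1-2\delta$, we have $\Err_n\le\epsilon$ for all $n\ge N$, where
\[
N=\Lambda^{O(1)}\log\frac1\delta\,\log\frac1{\epsilon\delta}.
\]
With equality in \eqref{eq:Lambda}, the factor $\Lambda^{O(1)}$ is at most $(2|\A|e^\sigma/p)^{O(\log K/(1-\lambda))}$ for $\lambda<1$. On trees it is at most $(2|\A|e^\sigma/p)^{O(\log K)}$ for every $\lambda\in[0,1]$.
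\end{corollary}

The proof is in Appendix~\ref{app:cor}. Any DAG can be brought to $K=2$ by replacing each branching with a binary tree of dummy states. This preserves $P^*$, does not decrease $p$, and at most doubles $|\A|$. With the resulting hierarchical softmax policy, the bound is polynomial for all out-degrees.

The proof does not bound the visiting probabilities $d(s)$ from below throughout training. It uses the potential $\sum_s(2\cosh w(s)-2)$, where $w(s)$ is the critic's error in the log flow at $s$. The on-policy drift of this potential telescopes along trajectories. What remains is a negative multiple of $D_{KL}(P_F,P_B)$, plus an error that the faster actor removes. If some state is visited much too rarely, this divergence is large, so the potential still decreases.

The next result shows that the dependence on $\kappa_\lambda$ cannot be removed, and that an exact critic can be much slower than a lagging one.

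\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. For every integer $m\ge1$ and real $L\ge1$ with $Lm\ge C_0$, there are an instance with a fixed backward policy and an initialization such that
\[
K=2,\quad|\A|=4m+4,\quad p=\min\Big\{\frac1{10},\frac{9}{10(1+e^L)}\Big\},\quad\sigma=\log L,\quad\kappa_\lambda\le3Lm\ \text{ for all }\lambda,
\]
and the following holds. Let $0<\alpha_F\le c_0/(L^2m^3)$ and $\alpha_V,\alpha_Z\in[0,1]$. Run any one of
\begin{enumerate}
\item[(i)] the updates \eqref{eq:alg} with $\lambda\ge1-c_0/m$;
\item[(ii)] the updates \eqref{eq:alg} with any $\lambda$, with $\widetilde V$ reset to the exact value function before each iteration;
\item[(iii)] on-policy TB, that is, $\theta\leftarrow\theta-\alpha_FX\nabla_\theta X$ and $\log Z\leftarrow\log Z-\alpha_ZX$.
\end{enumerate}
Then, with probability at least $9/10$, the total variation distance between $P_F^\top$ and $P^*$ is at least $1/3$ at every iteration $n\le e^{c_0Lm}/\alpha_F$.
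\end{theorem}

The proof is in Appendix~\ref{app:lower}. In case (i) the running time is at least $e^{c_0\kappa_\lambda/3}$. Now fix $\lambda\in[1-c_0,1)$, take $m=\lfloor c_0/(1-\lambda)\rfloor$, and let $L$ grow. The lower bound becomes $p^{-\Omega(1/(1-\lambda))}$, while Corollary~\ref{cor:samples} gives $p^{-O(1/(1-\lambda))}$ at constant accuracy and confidence.

\subsection{Related Work}

\paragraph{GFlowNet training.}
The algorithm and the bound \eqref{eq:old} are due to \citet{niu24}, who build on the relation between TB and KL gradients found by \citet{malkin23}. \citet{yu25} proves stationarity rates for variants of the balance losses. The closest global result is that of \citet{hu26}. It allows general parameterizations and moving backward policies, but assumes coverage and conditioning along the iterates. In the tabular case it gives an expected loss of $O(1/N)$. \citet{brunswic26} proves global convergence of gradient descent on a state balance loss, with a frozen backward policy and a given training measure. None of these convergence results treats the biased on-policy updates \eqref{eq:alg}.

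\paragraph{Entropy-regularized RL.}
With $\pi_B$ fixed, GFlowNet training is an entropy-regularized RL problem \citep{tiapkin24}. \citet{mei20} prove linear convergence of exact softmax policy gradient from an initial distribution of full support. \citet{labbi26} treat stochastic actor-critic under the same condition. Their setting includes random transitions, whereas our linear rate with a learned critic uses the determinism of the DAG. \citet{li23} show that unregularized softmax policy gradient can take exponential time. Theorem~\ref{thm:lower} uses a related mechanism: a good branch is abandoned because the current policy inside it is poor.

\paragraph{Advantage estimation and time scales.}
For a frozen critic, GAE corresponds to a $\lambda$-discounted problem with shaped rewards. This view is due to \citet{schulman16}, and \citet{efroni18} and \citet{tomar20} developed it into multi-step greedy methods. Running the critic more slowly than the actor, so as to emulate value iteration, was proposed by \citet{bhatnagar23}. We use both ideas. Our potential is also motivated by the linear equations for exponentiated values in \citet{todorov06}. That noise vanishing at the solution permits linear rates with constant steps is known from stochastic optimization \citep{ma18}.

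\section{Examples}

We apply the theorems to three settings. No numerical experiments are reported.

\subsection{Coupled Training on Hyper-grids and Bayesian Networks}

In these environments every state can terminate, so $F^*(s)\ge\min R$. Every backward policy with $\pi_B\ge q$ therefore satisfies $d^*(a)\ge q\min R/Z^*$ for all edges, and we may take $\mathcal B$ to be this whole class. The backward policy can be trained toward any guide, including a non-Markovian or changing one. It suffices to keep it in $\mathcal B$ and to clip its steps to $\omega_n=(\Lambda^{-c}\alpha_Z/2)^{1/2}/(n+1)$. These steps allow unbounded total movement, and \eqref{eq:rate} gives an error of $O(n^{-2})$.

Consider a hyper-grid of fixed dimension, with rewards in a fixed positive interval, uniform $\pi_B$, $\sigma=O(\log(1/p))$ and fixed $\lambda<1$. The bound of Corollary~\ref{cor:samples} is then polynomial in the side length.

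\subsection{Autoregressive Sequence Generation}

Appending symbols one at a time gives a tree with $p=\min_xP^*(x)$. For a fixed alphabet, the bound is polynomial in $|\A|e^\sigma/p$ for all $\lambda$. This includes the unbiased case $\lambda=1$ covered by \eqref{eq:old}.

\subsection{The Effect of $\lambda$}

Take $L=1$ in Theorem~\ref{thm:lower}. Then $p=1/10$, the initial policy is uniform, and the graph has $O(m)$ edges. For any fixed $\lambda<1$, the method reaches error $\epsilon$ with probability $9/10$ after $m^{O(1)}\log(2/\epsilon)$ trajectories. With $\lambda=1$, with an exact critic, or with on-policy TB, total variation below $1/3$ takes $e^{\Omega(m)}$ trajectories for every $\alpha_F\le c_0/m^3$. The lower bound is caused by the mean update, so $\lambda$ has an effect beyond trading bias against variance.

\section{Conclusion, Limitations and Future Work}

Tabular policy-based GFlowNet training converges globally at a linear rate, and its worst-case cost is exponential in the discounted path cost $\kappa_\lambda$. Our results do not cover neural parameterizations, for which \eqref{eq:old} still applies. The constant $c$ is not optimized, and the step sizes require an upper bound $\Lambda$. The lower bound leaves large actor steps open. We also do not know whether the factor $\log K$ in the exponent is necessary for a flat softmax.

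\appendix

\section{RL Framework}

\subsection{Error Coordinates}

For the current backward policy, put $\theta^*=\log\pi^*$ and
\[
\ell(a)=\log\frac{\pi(a)}{\pi^*(a)},\qquad z=\log\frac Z{Z^*},\qquad
w(s)=\log Z-\widetilde V(s)-\log F^*(s)\quad(s\in\So).
\]
Unless stated otherwise, functions on $\So$ are extended by $0$ at $s^f$. By \eqref{eq:target},
\begin{equation}\label{eq:td}
X(\tau)=z+\sum_t\ell(a_t),\qquad\hat\delta_t=\ell(a_t)+w(s_t)-w(s_{t+1}).
\end{equation}
Summing by parts gives
\begin{equation}\label{eq:gae}
\widehat A_t=w(s_t)+\sum_{l\ge t}\lambda^{l-t}\big(\ell(a_l)-(1-\lambda)w(s_{l+1})\big).
\end{equation}
Let $\Delta$ denote the change caused by \eqref{eq:alg}, with $\pi_B$ held fixed. Since $\widetilde V(s^0)=z-w(s^0)$,
\begin{equation}\label{eq:wz}
\Delta z=-\alpha_Z\big(z-w(s^0)+\widehat A_0\big),\qquad
\Delta w(s)=\Delta z-\alpha_V\sum_t\I[s_t=s]\widehat A_t\quad(s\in\So).
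\end{equation}

\subsection{Mean Updates}

Let $\E_s$ and $\mathbb P_s$ refer to the path that follows $\pi$ from $s_0=s$. For $s,u\in\So$, define
\[
k(s)=\sum_{a\in\A(s)}\pi(a)\ell(a),\qquad
D(s)=\E_s\sum_{j\ge0}\lambda^j\ell(a_j),\qquad
\Gamma_\pi(s,u)=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}\mathbb P_s(s_j=u).
\]
The number $k(s)$ is a KL divergence, and $D(s)=\E_s\sum_j\lambda^jk(s_j)$. Since $\ell\le\log(1/\pi^*)$,
\begin{equation}\label{eq:D}
0\le k(s)\le D(s)\le\kappa_\lambda .
\end{equation}
The matrix $\Gamma_\pi$ is substochastic, and its $T$-th power vanishes because the graph is acyclic. Set
\[
G=\Gamma_\pi w-D,\qquad H=(1-\lambda)w+\lambda G,\qquad b(a)=H(s')-\ell(a)-G(s).
\]
Conditioning on the first edge gives the Bellman equation
\begin{equation}\label{eq:bellman}
G(s)=\sum_{a\in\A(s)}\pi(a)\big(H(s')-\ell(a)\big),\qquad\text{equivalently}\qquad\sum_{a\in\A(s)}\pi(a)b(a)=0 .
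\end{equation}

\begin{lemma}\label{lem:mean}
Given the current parameters,
\[
\E\Delta\theta(a)=\alpha_Fd(a)b(a),\qquad
\E\Delta z=-\alpha_Z\big(z-G(s^0)\big),\qquad
\E\Delta w(s)=\E\Delta z+\alpha_Vd(s)\big(G(s)-w(s)\big).
\]
Moreover, $\frac{\partial}{\partial\theta(a)}\sum_{u\in\So}G(u)=\mu(s)\pi(a)b(a)$ for a number $\mu(s)\in[1,|\So|]$.
\end{lemma}

\begin{proof}
By \eqref{eq:gae}, the mean of $\widehat A_t$ given the path up to $a_t$ is
\[
w(s_t)+\ell(a_t)-H(s_{t+1})=w(s_t)-G(s_t)-b(a_t).
\]
For $a,a'\in\A(s)$ we have $\partial\log\pi(a')/\partial\theta(a)=\I[a'=a]-\pi(a)$. The three means now follow from \eqref{eq:wz} and \eqref{eq:bellman}.

Next differentiate \eqref{eq:bellman} at a state $u$ with respect to $\theta(a)$. The derivative of $\ell$ has mean zero under $\pi$, so
\[
\partial G(u)=\I[u=s]\,\pi(a)b(a)+\lambda\,\E_u\big[(\partial G)(s_1)\big].
\]
Unrolling gives the claim with $\mu(s)=\sum_u\sum_{j\ge0}\lambda^j\mathbb P_u(s_j=s)$.
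\end{proof}

\section{Performance Analysis}

Put $h=\sigma+\kappa_\lambda+\log(2|\A|/p)\ge\log2$. Let $\Omega$ be the set of points $\bx=(\theta,\theta^*,w,z)$ such that $\theta^*$ comes from a policy in $\mathcal B$ and
\[
\|w\|_\infty\le3h,\qquad|z|\le e^{2h},\qquad
\max_{\A(s)}\theta-\min_{\A(s)}\theta\le(\log_2K+5)(8h+4)+2\quad\text{for all }s\in\So .
\]
Let $\Omega^+$ consist of the points within sup-distance $1$ of $\Omega$. On $\Omega^+$, we define $\pi^*$ as the softmax of $\theta^*$, so that $\ell,k,D,G,H,b$ are smooth functions of $\bx$.

We write $f\lesssim g$ if $f\le\Lambda^Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Here $C$ is an absolute constant that may change between occurrences and does not depend on $c$. The constant $c$ is chosen last. Since $T,|\So|\le|\A|\le\Lambda$, the choice among the usual norms is immaterial, and $\|\cdot\|$ denotes the sup norm. Let
\[
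\xi=\|\ell\|+\|w\| .
\]
By \eqref{eq:Lambda}, $e^{h\log_2K}\le\Lambda$. Hence, on $\Omega^+$,
\begin{equation}\label{eq:basic}
\frac1{\pi(a)},\ \frac1{\pi^*(a)},\ e^{\xi},\ |z|\ \lesssim1,\qquad
\|G\|,\ \|H\|,\ \|b\|,\ |\widehat A_t|\ \lesssim\xi .
\end{equation}
On $\Omega$, \eqref{eq:D} also gives
\begin{equation}\label{eq:range}
-4h\le G(s),\,H(s)\le3h .
\end{equation}

\begin{lemma}\label{lem:error}
On $\Omega$, we have $\xi^2\lesssim Q:=\sum_sd(s)\big[k(s)+(G(s)-w(s))^2\big]$.
\end{lemma}

\begin{proof}
Let $J=\sum_sd(s)k(s)=D_{KL}(P_F,P_B)\le Q$. By Pinsker's inequality, $|d-d^*|\le\sqrt{J/2}$ at every state and edge. Thus
\[
p\,|\pi(a)-\pi^*(a)|\le|d^*(s)\pi(a)-d^*(a)|\le|d^*(s)-d(s)|\,\pi(a)+|d(a)-d^*(a)|\le\sqrt{2J}.
\]
Since $|\ell|\le|\pi-\pi^*|/\min(\pi,\pi^*)$, this yields $\|\ell\|^2\lesssim J$.

If $J\ge p^2/2$, then $\|w\|^2\lesssim1\lesssim J$. Otherwise $d(s)\ge p/2$ for all $s$, so $\|G-w\|^2\lesssim Q$. We have $(I-\Gamma_\pi)w=w-G-D$ and $(I-\Gamma_\pi)^{-1}=\sum_{j<T}\Gamma_\pi^j$. Therefore $\|w\|\le T(\|w-G\|+T\|\ell\|)\lesssim\sqrt Q$.
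\end{proof}

Let $\Phi(u)=e^u+e^{-u}-2$. Then $\Phi(u)\ge u^2$, $\Phi''\ge2$ and $|\Phi'(u)|\le2|u|e^{|u|}$.

\begin{lemma}\label{lem:critic}
On $\Omega$,
\[
\sum_sd(s)\,\Phi'(w(s))\big(G(s)-w(s)\big)\le-\Lambda^{-C}\xi^2+\Lambda^C\sum_ad(a)b(a)^2 .
\]
\end{lemma}

\begin{proof}
Fix $s\in\So$ and draw $a\in\A(s)$ from $\pi$. Then $\E e^{-\ell(a)}=1$ and $\E e^{\ell(a)}\ge1+k(s)$. Consequently
\[
\E\,\Phi\big(G(s)+\ell(a)\big)\ge\Phi(G(s))+e^{G(s)}k(s).
\]
We also have $G(s)+\ell(a)=H(s')-b(a)$. By \eqref{eq:basic} and \eqref{eq:range}, $|\Phi'|\lesssim\xi$ between this number and $H(s')$. Applying convexity to $H=(1-\lambda)w+\lambda G$, we get
\begin{equation}\label{eq:onestep}
\Phi(G(s))\le\E\big[(1-\lambda)\Phi(w(s'))+\lambda\Phi(G(s'))\big]-e^{-4h}k(s)+\Lambda^C\xi\,\E|b(a)| .
\end{equation}

Draw a trajectory from $P_F$ and let it remain at $s^f$ after termination. Put $g_t=\E\Phi(G(s_t))$ and $u_t=\E\Phi(w(s_t))$, so that $g_T=u_T=0$. Let $c_t=1+\lambda+\dots+\lambda^t$ for $t<T$, and $c_{-1}=0$. These weights satisfy
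\[
1\le c_t\le T,\qquad c_t-\lambda c_{t-1}=1,\qquad(1-\lambda)c_t\le1 .
\]
Average \eqref{eq:onestep} at $s=s_t$, multiply by $c_t$, and sum over $t<T$. Since $\sum_tc_t(g_t-\lambda g_{t+1})=\sum_tg_t$ and $u_t\ge0$,
\[
\sum_sd(s)\big[\Phi(G(s))-\Phi(w(s))\big]=\sum_t(g_t-u_t)\le-e^{-4h}\sum_sd(s)k(s)+\Lambda^C\xi\sum_ad(a)|b(a)| .
\]
Because $\Phi''\ge2$, we have $\Phi'(w)(G-w)\le\Phi(G)-\Phi(w)-(G-w)^2$. By Cauchy--Schwarz and $\sum_ad(a)\le T$, the left side of the lemma is at most
\[
-e^{-4h}Q+\Lambda^C\xi\Big(\sum_ad(a)b(a)^2\Big)^{1/2}.
\]
Lemma~\ref{lem:error} and Young's inequality finish the proof.
\end{proof}

The positive term in Lemma~\ref{lem:critic} will be absorbed by the actor's progress on
\[
W=\sum_s\big[(\Gamma_{\pi^*}w)(s)-G(s)\big]=\sum_s\big[D(s)+\big((\Gamma_{\pi^*}-\Gamma_\pi)w\big)(s)\big].
\]

\begin{lemma}\label{lem:W}
On $\Omega^+$,
\[
W\ge\Lambda^{-C}\|\ell\|^2-\Lambda^C\|w\|^2,\qquad|W|\lesssim\xi^2,\qquad\|\nabla_\bx W\|\lesssim\xi,\qquad\|\nabla^2_\bx W\|\lesssim1 .
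\]
\end{lemma}

\begin{proof}
Pinsker's inequality, the bound of KL by $\chi^2$, and \eqref{eq:basic} give $k(s)\asymp\max_{a\in\A(s)}\ell(a)^2$. Hence $\sum_sD(s)\asymp\|\ell\|^2$.

A path visits each state at most once. The first and second partial derivatives of its log-probability with respect to the logits therefore lie in $[-1,1]$. Each entry of $\Gamma_\pi$ is the expectation of a fixed function of the path with values in $[0,1]$. Its first two derivatives are thus bounded by absolute constants, for all logits. Since $\log\pi$ and $\log\pi^*$ are logits of the two policies, $\|\Gamma_\pi-\Gamma_{\pi^*}\|\lesssim\|\ell\|$. The first two claims follow by Young's inequality.

This also shows $\|\nabla_wW\|\lesssim\xi$. By Lemma~\ref{lem:mean}, $\partial W/\partial\theta(a)=-\mu(s)\pi(a)b(a)$, so $\|\nabla_\theta W\|\lesssim\xi$. For $\theta^*$, use $\partial k(s)/\partial\theta^*(a)=\pi^*(a)-\pi(a)$ and $\|\nabla_{\theta^*}(\Gamma_{\pi^*}w)\|\lesssim\|w\|$.

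Finally, $D(s)$ is the expectation of $\sum_j\lambda^j\ell(a_j)$. This integrand and its first two derivatives are $\lesssim1$ in absolute value, which gives the Hessian bound.
\end{proof}

\begin{lemma}\label{lem:lyap}
There is an absolute constant $C_1$ such that, with $\eta=\Lambda^{-C_1}$, the function
\[
\Psi=U+z^2+\eta W,\qquad U=\sum_s\Phi(w(s)),
\]
has the following properties.
\begin{enumerate}
\item[(a)] On $\Omega^+$: $\ |\eta W|\le1$, $\ \Psi\asymp\xi^2+z^2\lesssim1$, $\ \|\nabla\Psi\|\lesssim\sqrt\Psi$, and $\|\nabla^2\Psi\|\lesssim1$.
\item[(b)] If $c$ is large enough and \eqref{eq:steps} holds, then $\langle\nabla\Psi,\E\Delta\bx\rangle\le-\alpha_Z\Psi$ on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|w\|^2\le U\lesssim\|w\|^2$. For large $C_1$, Lemma~\ref{lem:W} gives $|\eta W|\le1$ and $U+\eta W\asymp\xi^2$. The rest of (a) follows from that lemma and \eqref{eq:basic}.

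For (b), use Lemma~\ref{lem:mean} and group the terms by step size. The terms with $\alpha_F$ sum to
\[
-\eta\alpha_F\sum_a\mu(s)\pi(a)d(a)b(a)^2\le-\eta\alpha_F\Lambda^{-C}\sum_ad(a)b(a)^2 .
\]
By Lemmas~\ref{lem:critic} and~\ref{lem:W}, the terms with $\alpha_V$ sum to at most
\[
\alpha_V\Big(-\Lambda^{-C}\xi^2+\eta\Lambda^C\xi^2+\Lambda^C\sum_ad(a)b(a)^2\Big).
\]
These exponents do not depend on $\eta$. Fix $C_1$ so large that the second term is at most half the size of the first. The terms with $\alpha_Z$ sum to
\[
-\alpha_Z\big(z-G(s^0)\big)\Big(2z+\sum_s\partial_{w(s)}(U+\eta W)\Big)\le\alpha_Z\big(-z^2+\Lambda^C\xi^2\big),
\]
because $G(s^0)$ and the inner sum are $\lesssim\xi$ in absolute value.

For large $c$, the first inequality in \eqref{eq:steps} makes the total coefficient of $\sum_ad(a)b(a)^2$ nonpositive. The second makes the total of the $\xi^2$ terms at most $-\alpha_Z(U+\eta W)$. This proves (b).
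\end{proof}

A bound on $\Psi$ confines $w$ and $z$. The next lemma confines the logits.

\begin{lemma}\label{lem:logit}
Let $y_0,\dots,y_N$ be vectors in a common dimension at most $K$, all with the same coordinate sum. Suppose that $r>0$, that $\|y_0\|\le r$, and that
\[
y_{n+1}(a)<y_n(a)\quad\Longrightarrow\quad y_{n+1}(a)\ge\max y_{n+1}-r .
\]
Then $\max y_n-\min y_n\le(\log_2K+5)r$ for all $n$.
\end{lemma}

\begin{proof}
The maximum is at least the mean, which is at least $-r$. A coordinate that has just decreased is therefore at least $-2r$. Hence $\min y_n\ge-2r$ for all $n$.

Let $S_i(n)=\sum_a(y_n(a)-ir)_+$, and fix $i\ge1$, so that $S_i(0)=0$. Suppose first that $\max y_{n+1}\ge(i+1)r$. Then every coordinate that decreased ends at or above $ir$, so $\sum_a(ir-y(a))_+$ does not increase. This sum differs from $S_i$ by a constant, and so $S_i(n+1)\le S_i(n)$.

Suppose instead that $\max y_{n+1}<(i+1)r$. Then $S_i(n+1)\le Kr$. Also $S_i(n+1)\le S_{i-1}(n+1)/2$, because $u\le(u+r)/2$ for $u\le r$.

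Induction on $i$ now gives $\max_nS_i(n)\le2^{1-i}Kr$. For $i=1+\lceil\log_2K\rceil$ we obtain $\max y_n\le(i+1)r\le(\log_2K+3)r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Initially $\|w_0\|\le2\sigma+\log(1/p)$ and $|z_0|\le\sigma$. Hence $\bx_0\in\Omega$, and
\begin{equation}\label{eq:init}
U_0+z_0^2\le|\A|e^{2\sigma}/p+\sigma^2\le e^{2h}/2 .
\end{equation}
Let $\nu$ be the first $n$ with $\bx_n\notin\Omega$. Write $\E_n$ for expectation given the history before iteration $n$.

\emph{Step 1: one iteration.}
Let $n<\nu$. By \eqref{eq:wz}, \eqref{eq:basic} and Lemma~\ref{lem:lyap}(a), the update \eqref{eq:alg} satisfies $\|\Delta\bx_n\|\lesssim\alpha_F\sqrt{\Psi_n}$. By the path formula for $F^*$, the backward update changes each $\log F^*(s)$ by at most $T\omega_n$. It therefore moves $w$ and $\theta^*$ by $\lesssim\omega_n$, and it leaves $\theta$ and $z$ unchanged.

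The hypotheses imply $\alpha_F\le\Lambda^{-3c}$ and $\omega_n^2\le\Lambda^{-c}$. For large $c$, the segment from $\bx_n$ to $\bx_{n+1}$ thus lies in $\Omega^+$. Let $N_n=\langle\nabla\Psi(\bx_n),\Delta\bx_n-\E_n\Delta\bx_n\rangle$. Taylor's formula and Lemma~\ref{lem:lyap} give
\[
\Psi_{n+1}\le(1-\alpha_Z)\Psi_n+N_n+\Lambda^C\big(\alpha_F^2\Psi_n+\omega_n\sqrt{\Psi_n}+\omega_n^2\big).
\]
By Young's inequality and the last condition in \eqref{eq:steps},
\begin{equation}\label{eq:rec}
0\le\Psi_{n+1}\le\Big(1-\frac{\alpha_Z}2\Big)\Psi_n+N_n+e_n,\qquad e_n:=\frac{\Lambda^C\omega_n^2}{\alpha_Z}.
\end{equation}
For large $c$, we have $\sum_ne_n\le1$.

\emph{Step 2: the accumulated noise.}
Let $M_n=\sum_{j<n}(\Delta\theta_j-\E_j\Delta\theta_j)$. For an edge $a$ and a choice of sign, put
\[
Y_j=N_j\pm(\Psi_0+2)\big(M_{j+1}(a)-M_j(a)\big).
\]
For $j<\nu$, we have $\E_jY_j=0$ and $|Y_j|\le\Lambda^C\alpha_F\sqrt{\Psi_j}$. Let $t=\log(2|\A|/\delta)\lesssim\log(2/\delta)$. Hoeffding's lemma and \eqref{eq:steps} give, for large $c$,
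\[
\E_je^{tY_j}\le\exp\big(t^2\Lambda^{2C}\alpha_F^2\Psi_j/2\big)\le\exp\big(t\alpha_Z\Psi_j/2\big).
\]
So $\exp\big(t\sum_{j<\min(n,\nu)}(Y_j-\alpha_Z\Psi_j/2)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it reaches $e^t$ with probability at most $e^{-t}$. Take a union bound over the $2|\A|$ choices and sum \eqref{eq:rec}. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\Psi_n+(\Psi_0+2)\|M_n\|\le\Psi_0+2\qquad\text{for all finite }n\le\nu .
\end{equation}
In particular, $\Psi_n\le\Psi_0+2$ and $\|M_n\|\le1$ for these $n$.

\emph{Step 3: the iterates stay in $\Omega$.}
Suppose that \eqref{eq:good} holds and $\nu<\infty$. Since $|\eta W|\le1$, \eqref{eq:init} gives $U_\nu+z_\nu^2\le e^{2h}/2+4$. Using $e^h\ge2$, we get $e^{\|w_\nu\|}\le U_\nu+2\le e^{3h}$ and $|z_\nu|\le e^{2h}$.

Fix $s$, and let $y_n$ be the restriction of $\theta_n-M_n$ to $\A(s)$, for $n\le\nu$. Its increments are $\alpha_Fd(a)b(a)$. They sum to zero by \eqref{eq:bellman} and have absolute value at most $1$. For $n<\nu$, \eqref{eq:range} and $\pi^*\ge p$ give
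\[
b(a)=H(s')-G(s)+\log\pi^*(a)-\log\pi(a)\ge-8h+\max_{\A(s)}\theta_n-\theta_n(a).
\]
If $y(a)$ decreases at step $n$, it follows that $y_n(a)\ge\max y_n-8h-2$. Hence $y_{n+1}(a)\ge\max y_{n+1}-8h-4$.

Lemma~\ref{lem:logit} applies with $r=8h+4$. Together with $\|M_\nu\|\le1$, it shows that $\theta_\nu$ satisfies the last condition defining $\Omega$. So $\bx_\nu\in\Omega$, a contradiction. The event $E=\{\nu=\infty\}$ therefore has probability at least $1-\delta$.

\emph{Step 4: the rate.}
Let $\psi_n=\E\big[\Psi_n\I[\nu>n]\big]$. By \eqref{eq:rec} and $\E_nN_n=0$,
\[
\psi_{n+1}\le\E\big[\Psi_{n+1}\I[\nu>n]\big]\le e^{-\alpha_Z/2}\psi_n+e_n .
\]
We have $\psi_0\lesssim1$, and \eqref{eq:td} gives $\Err\le(|z|+T\|\ell\|)^2\lesssim\Psi$ on $\Omega$. Unrolling the recursion proves \eqref{eq:rate}. The right side of \eqref{eq:rate} is summable in $n$, so $\Err_n\to0$ almost surely on $E$. The last assertion follows from \eqref{eq:controls}.
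\end{proof}

\subsection{Proof of Corollary~\ref{cor:samples}}\label{app:cor}

\begin{proof}
Take $\omega_n=0$. By \eqref{eq:rate} and Markov's inequality,
\[
\mathbb P\big(E\text{ holds and }\Err_n>\epsilon\text{ for some }n\ge N\big)\le\frac{4\Lambda^c}{\epsilon\alpha_Z}e^{-\alpha_ZN/2}.
\]
This is at most $\delta$ once $N\ge(2/\alpha_Z)\log\big(4\Lambda^c/(\alpha_Z\epsilon\delta)\big)$. Substitute $1/\alpha_Z=\Lambda^{5c}\log(2/\delta)$. The two special cases follow from \eqref{eq:kappa}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The graph has a short branch $s^0\to x_0\to s^f$ and a long branch made of $m$ diamonds:
\[
s^0\to u_1,\qquad u_i\to u_i^\pm\to u_{i+1}\quad(1\le i\le m),\qquad u_{m+1}=x_1\to s^f .
\]
Set $R(x_0)=1$, $R(x_1)=9$ and $P_B(u_i^-|u_{i+1})=1/(1+e^L)$. Then $\pi^*(u_i\to u_i^-)=1/(1+e^L)$. Initialize $\theta(u_i\to u_i^-)=\log L$, all other logits and $\widetilde V$ at $0$, and $Z=Z^*$. The stated values of $|\A|$, $p$ and $\sigma$ follow. Also $T=2m+2$ and $\kappa_\lambda\le\log10+m\log(1+e^L)\le3Lm$.

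Write $\gamma=Lm$ and
\[
g=\theta(s^0\to x_0)-\theta(s^0\to u_1),\qquad y_i=\theta(u_i\to u_i^-)-\theta(u_i\to u_i^+),\qquad q=P_F^\top(x_1)=\frac1{1+e^g}.
\]
Define the clock $t_n=\alpha_F\sum_{j<n}q_j$. Let $\nu$ be the first $n$ at which one of the conditions
\begin{equation}\label{eq:stop}
\max_i|y_i-\log L|\le\tfrac12,\qquad-\tfrac14\le g\le\tfrac\gamma{400},\qquad t_n\le t_*
\end{equation}
fails. The $O(\cdot)$ constants below are absolute. We choose $t_*\in(0,1)$ small in terms of them, then $c_0\le t_*/1000$ small, and then $C_0$ large. Before time $\nu$ we have $q\le0.563$, so the total variation error $9/10-q$ exceeds $1/3$. It remains to bound $\nu$ from below.

\emph{Step 1: the weights of the scores are $O(\gamma)$.}
Before time $\nu$, $|\ell|\le|y_i+L|\le2L$ on the edges leaving $u_i$, and $|\ell|\le|g+\log9|\le\gamma$ on those leaving $s^0$. All other edges have $\ell=0$. So $\sum_t|\ell(a_t)|\le3\gamma$ on every trajectory.

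In case (i), put $v(s)=w(s)-z$ for all $s\in\mathcal S$, so that $v(s^f)=-z$. By \eqref{eq:td},
\[
\widehat A_t=v(s_t)-\bar v_t+\sum_{l\ge t}\lambda^{l-t}\ell(a_l),
\]
where $\bar v_t$ is a convex combination of the values of $v$ at the later states. Its weight on $s^f$ is at least $\lambda^T\ge1-4c_0\ge3/4$.

We claim that $|z|\le12\gamma$ and $|v|\le20\gamma$ up to time $\nu$. This holds initially. By \eqref{eq:wz}, the new $v(s_t)$ is a convex combination of the old one and a number of modulus at most $\frac34\cdot12\gamma+\frac14\cdot20\gamma+3\gamma\le20\gamma$. Also $\Delta z=\alpha_Z\big(\bar v_0-\sum_l\lambda^l\ell(a_l)\big)$. So the new $z$ is a convex combination of the old one and a number of modulus at most $\frac43(5\gamma+3\gamma)\le12\gamma$. The claim follows by induction, and so $\|w\|,|\widehat A_t|=O(\gamma)$.

In case (ii), $w(s)=-\E_s\sum_j\ell(a_j)$, so the same bounds on $w$ and $\widehat A_t$ hold. In case (iii), the new $z$ is a convex combination of $z$ and $-\sum_t\ell(a_t)$, so $|X|\le6\gamma$.

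\emph{Step 2: drifts.}
In case (ii), \eqref{eq:bellman} gives $G=H=w$, so $b$ takes the same value as for $\lambda=1$. In case (iii), $z$ and the terms of $X$ that precede an edge contribute zero mean when multiplied by its score. The mean update of $\theta$ is again that of $\lambda=1$. It is therefore enough to compute the drifts for $\lambda\ge1-c_0/m$.

At a state with two edges $a,a'$, Lemma~\ref{lem:mean} gives
\[
\E_n\Delta\big(\theta(a)-\theta(a')\big)=2\alpha_Fd(s)\pi(a)\pi(a')\big(b(a)-b(a')\big).
\]
At $u_i$, we have $d(u_i)=q$ and $\pi(u_i\to u_i^+)\le e^{-y_i}\le2/L$. Since $G(u_i^-)=G(u_i^+)$, the difference of the two values of $b$ is $(1-\lambda)(w(u_i^-)-w(u_i^+))-(y_i+L)=O(L)$. Hence
\begin{equation}\label{eq:dy}
|\E_n\Delta y_i|=O(\alpha_Fq_n).
\end{equation}

At $s^0$, the difference is $H(x_0)-H(u_1)-g-\log9$. The rows of $\Gamma_\pi$ sum to at most $(1-\lambda)T$, and $D(x_0)=0$. Thus
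\[
H(x_0)-H(u_1)=\sum_{i=1}^m\lambda^{2i-1}k(u_i)+O(c_0\gamma).
\]
Let $\varsigma$ be the logistic function. Since $y_i\ge-1/2$ and $\varsigma'\ge1/5$ on $[-3/4,-1/2]$,
\[
2L\ge k(u_i)=\int_{-L}^{y_i}\varsigma'(u)(u+L)\,du\ge\frac14\cdot\frac15\cdot\frac L4=\frac L{80}.
\]
The difference at $s^0$ is therefore $O(\gamma)$, and it is at least $\frac{3\gamma}{320}-\frac\gamma{400}-O(c_0\gamma)-\log9\ge\frac\gamma{200}$. As $1-q\ge0.4$,
\begin{equation}\label{eq:dg}
\alpha_Fq_n\gamma/250\le\E_n\Delta g\le O(\alpha_Fq_n\gamma).
\end{equation}

\emph{Step 3: noise.}
If the long branch is drawn, $g$ and each $y_i$ move by $O(\alpha_F\gamma)$. Otherwise the $y_i$ do not move and $g$ moves by $O(\alpha_F\gamma q_n)$. Each increment thus has conditional second moment $O(\alpha_F^2\gamma^2q_n)$.

Since $t_n\le t_*+\alpha_F\le2t_*$ for $n\le\nu$, the martingale part of each of these $m+1$ processes, stopped at $\nu$, has variance $O(\alpha_F\gamma^2)$. By Doob's inequality, all of them stay in $[-1/8,1/8]$ except with probability $O(m\alpha_F\gamma^2)=O(c_0)\le1/10$.

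\emph{Step 4: the clock is slow.}
On the event of Step 3, \eqref{eq:dy} and \eqref{eq:dg} give, for $n\le\nu$,
\[
|y_i-\log L|\le\tfrac18+O(t_*),\qquad\frac{\gamma t_n}{250}-\frac18\le g\le\frac18+O(t_*\gamma).
\]
For small $t_*$ and large $C_0$, only the last condition in \eqref{eq:stop} can fail at time $\nu$. When the clock first reaches $t_*/2$, it is at most $3t_*/4$. From then until time $\nu$, it advances by $\alpha_Fq_n\le2\alpha_Fe^{-\gamma t_*/500}$ per iteration. Therefore
\[
\nu\ge\frac{t_*}{8\alpha_F}e^{\gamma t_*/500}>\frac{e^{c_0\gamma}}{\alpha_F}
\]
for $\gamma\ge C_0$.
\end{proof}

\end{document}
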